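# On Cohesive Clusters: Partitioning into spectral expanders without the Cheeger loss

Claude

*Autonomous unpublished manuscript*

## Abstract

The perturbation analysis of spectral clustering assumes that each of the $k$ clusters, taken as a graph of its own, has a large spectral gap. What one can observe instead is $\mu_{k+1}$, the $(k+1)$-th smallest Laplacian eigenvalue of the whole graph. We show that these two quantities agree up to a polynomial in $k$. Every weighted graph with positive vertex masses can be partitioned into at most $k$ sets, each inducing a subgraph of spectral gap $\Omega(\mu_{k+1}/(k^3\log^4 2k))$. No such partition does better than $\mu_{k+1}$, and a loss of order $k$ is sometimes unavoidable. The earlier lower bounds known to us pass through conductance and are quadratic in $\mu_{k+1}$. If the graph has $k$ disjoint sets whose conductance is a small constant fraction of $\mu_{k+1}$, we also show that slight modifications of these sets have gap $\Omega(\mu_{k+1})$, independently of $k$. These are existence theorems: the construction uses a fixed point theorem, and we do not claim that it runs in polynomial time.

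## 1 Introduction

A useful cluster must hold together without help from the points outside it. Ng, Jordan and Weiss [12] made this requirement the basis of their analysis of spectral clustering. Their Assumption A1 asks that the affinities within each cluster have a spectral gap of at least $\delta$. When there are no affinities between clusters, $\delta$ can be read from the spectrum of the whole data set. Otherwise A1 is a hypothesis about a partition that we do not know. Does the spectrum still guarantee that such a partition exists?

Let $V$ be a set of $n$ points with symmetric affinities $A_{xy}\ge0$ and masses $m_x>0$. For $S\subseteq V$ write

$$\int_S f=\sum_{x\in S}m_xf_x,\qquad \|f\|_S^2=\int_Sf^2,\qquad E_S(f)=\sum_{\{x,y\}\subseteq S}A_{xy}(f_x-f_y)^2,$$

and omit $S$ when $S=V$. The Laplacian $(\Delta f)_x=m_x^{-1}\sum_yA_{xy}(f_x-f_y)$ has eigenvalues $0=\mu_1\le\dots\le\mu_n$. The *gap* $\gamma(S)$ is the largest number such that

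$$E_S(f)\ge\gamma(S)\min_{b\in\mathbb R}\|f-b\|_S^2\quad\text{for all }f.$$

A single point has gap $\infty$. The cohesion of the best clustering is

$$\Gamma_k=\max\Big\{\min_i\gamma(S_i)\ :\ (S_i)\text{ is a partition of }V\text{ into at most }k\text{ sets}\Big\}.$$

In [12], $m_x$ is the $x$-th row sum of $A$, and the eigenvalues of their matrix $L$ are the numbers $1-\mu_j$. Their assumption uses row sums within a cluster. These are at most $m_x$, so a partition attaining $\Gamma_k$ satisfies A1 with $\delta=\Gamma_k$.

One line of earlier work concerns the edges that leave a cluster. Higher-order Cheeger inequalities [8, 9] find $k$ sets with few such edges, and structure theorems [10, 14] relate these sets to the eigenvectors. They do not bound the gaps of the induced subgraphs.

A second line measures cohesion by the conductance inside a cluster [6, 13, 16, 17]. The closest result is that of Oveis Gharan and Trevisan [13]. With row sums as masses, they find at most $k$ parts of inner conductance $\Omega(\mu_{k+1}/k^2)$, and they also bound the outer conductances. Cheeger's inequality [3] turns this into $\delta=\Omega(\mu_{k+1}^2/k^4)$, whereas their upper bound on $\delta$ is linear in $\mu_{k+1}$. The square matters for the long, thin clusters on which spectral methods are often used, since $\mu_{k+1}$ is then small. It can also really occur for a partition chosen by conductance (Section 4).

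Here we remove the square. For a universal constant $c>0$ and all $1\le k<n$, we prove

$$\frac{c\,\mu_{k+1}}{k^3\log^4(2k)}\ \le\ \Gamma_k\ \le\ \mu_{k+1}.$$

No clusters and no separation between $\mu_k$ and $\mu_{k+1}$ are assumed. The statement concerns cohesion only, and does not bound outer conductance.

## 2 Construction

Assume $\mu_{k+1}>0$. We rescale $A$, keeping the masses fixed, so that $\mu_{k+1}=1$. For edge weights such as $A$, we write $A(U,U')=\sum_{x\in U,y\in U'}A_{xy}$. Inner products are weighted by $m$, and $c,C$ denote positive universal constants. We measure the boundary of a set in three ways.

**Where the walk ends.** The operator $W=(I+\Delta)^{-1}$ runs the continuous-time random walk for an exponential time of mean one. It is self-adjoint and entrywise nonnegative, and $W1=1$. Put

$$w(U,U')=\langle 1_U,W1_{U'}\rangle,\qquad r(U)=w(U,U^c)/m(U).$$

A nonempty set is *slow* if $r(U)\le1/5$. Let $\ell(U)$ be the largest number of disjoint slow subsets of $U$.

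**Whether the walk leaves.** Let $u_B$ solve $(I+\Delta)u_B=1$ on $B$, with $u_B=0$ elsewhere. This is the probability that the same walk never leaves $B$. Put

$$\Phi(B)=\int_B(1-u_B).$$

**Reweighted cuts.** Given a function $\psi\ge0$, and reading $0/0$ as $0$, put

$$\xi_{xy}=\frac{\psi_x-\psi_y}{\psi_x+\psi_y},\qquad \kappa_{xy}=A_{xy}|\xi_{xy}|,\qquad \nu_x=\sum_yA_{xy}\xi_{xy}^2 .$$

The parameters are

$$\Lambda=\log_2(2k),\qquad \beta=\frac1{2000\Lambda},\qquad \gamma_0=\Big(\frac{\beta}{34}\Big)^2,\qquad \theta=\frac1{(24k)^2}.$$

1. **Choose seeds.** Start with $R=V$. While $R$ contains a nonempty set with $r\le1/2000$, remove from $R$ a slow subset $U$ minimizing $r(U)+\beta\log_2\ell(U)$. The removed sets are the *seeds* $C_i$.

   Call $q:V\to[0,1]$ *admissible* if $\int_{C_i}q\ge m(C_i)/2$ for all $i$. Take $\tau>0$ such that
$$E(f)+\int qf^2\ge2\tau\|f\|^2\quad\text{for all }f\text{ and all admissible }q.\tag{1}$$
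Each admissible $q$ determines weights $\kappa$ through $\psi=(\Delta+q-\tau)^{-1}1$.

2. **Form territories.** The initial *territories* are the sets $Z_i=\{W1_{C_i}>1/2\}$.

3. **Reweight and trim.** Find an admissible $q$, and in each territory $Z$ a subset $B$ minimizing
$$G_Z(B)=\Phi(B)+\theta\,\kappa(B,B^c)+\tfrac1{10}m(Z\setminus B),$$
such that $q$ vanishes outside the chosen subsets. The nonempty chosen subsets are the *cores*.

4. **Split.** If some core has gap less than $\gamma_0$, split it in two using Lemma 4. Take the two pieces and the other cores as the new territories, and return to Step 3.

5. **Assign the remaining points.** Among the partitions of $V$ with one core in each part, output one minimizing the total $\kappa$-weight between different parts.

By (1), $\Delta+q-\tau$ is positive definite, and its off-diagonal entries are nonpositive. Its inverse is therefore entrywise nonnegative. Thus $\psi$ is positive, and $\kappa$ depends continuously on $q$.

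Step 5 minimizes a cut, so one might expect the Cheeger loss to return. The choice of $\kappa$ prevents this, as we now explain.

## 3 Analysis of the construction

### 3.1 The "ideal" case: cores that are single points

For a function $f$ on $S$, let $U_t=\{x\in S:f_x^2>t\}$, so that $\|f\|_S^2=\int_0^\infty m(U_t)\,dt$. Suppressing $f$ from the notation, define

$$N_S=\sum_{x\in S}\nu_xf_x^2,\qquad I_S=\int_0^\infty\kappa(U_t,S\setminus U_t)\,dt,\qquad T_S=\int_0^\infty\kappa(U_t,S^c)\,dt .$$

We have $I_S=\sum_{\{x,y\}\subseteq S}\kappa_{xy}|f_x^2-f_y^2|$, so Cauchy–Schwarz gives

$$I_S^2\le2E_SN_S.\tag{2}$$

Suppose that, for some function $p$, we have $\psi>0$ and $\Delta\psi\ge p\psi$ wherever $f\neq0$. At such a point $x$,

$$1-\frac{\psi_y}{\psi_x}=\frac{2\xi_{xy}}{1+\xi_{xy}}\le2\xi_{xy}-\xi_{xy}^2,$$

and hence $\nu_x+m_xp_x\le2\sum_yA_{xy}\xi_{xy}$. Multiply by $f_x^2$, sum over $x\in S$, and use the antisymmetry of $\xi$. The result is

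$$N_S+\int_Spf^2\le2I_S+2T_S.\tag{3}$$

The term $N_S$ on the left will absorb the one produced by (2). In the usual proof of Cheeger's inequality there is no such term, and this is where the square arises.

Now suppose that there are at most $k$ cores, and let $S$ be a part chosen as in Step 5, with core $B$. Moving a set $U\subseteq S\setminus B$ to another part $S'$ cannot lower the cut, so $\kappa(U,S')\le\kappa(U,S\setminus U)$. For arbitrary $U\subseteq S$, apply this to $U\setminus B$ and sum over $S'$:

$$\kappa(U,S^c)\le(k-1)\,\kappa(U,S\setminus U)+k\,\kappa(U\cap B,B^c).$$

Integrating over the sets $U_t$ gives $T_S\le(k-1)I_S+kT_B$. By (2), $2kI_S\le N_S+2k^2E_S$. So (3) becomes

$$\int_Spf^2\le2k^2E_S+2kT_B.\tag{4}$$

When the cores are points, the last term can be made to vanish.

**Proposition 1** *Suppose that there are distinct points $z_1,\dots,z_k$ and $\mu>0$ such that $E(f)\ge\mu\|f\|^2$ whenever $f$ vanishes at all of them. Then there is a partition with $z_i\in S_i$ and $\gamma(S_i)\ge\mu/(2k^2)$.*

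*Proof.* For $0<\mu'<\mu$, let $\psi$ vanish at the $z_i$ and solve $(\Delta-\mu')\psi=1$ elsewhere. It is positive away from the $z_i$. Apply Step 5 with cores $\{z_i\}$. For $f$ on $S_i$ with $f_{z_i}=0$, (4) gives $\mu'\|f\|_{S_i}^2\le2k^2E_{S_i}(f)$. There are finitely many partitions, so we may let $\mu'\uparrow\mu$. ∎

### 3.2 The general case

In general, fixing $f$ at one point constrains it very little, so the cores must be large sets. To use (4), each core needs a gap of its own and a bound on $T_B$. This bound involves $\kappa$, which in turn depends on the cores. Step 3 resolves the circularity.

We first record two elementary facts.

**There are at most $k$ disjoint slow sets.** The eigenvalues of $I-W$ are $\mu_j/(1+\mu_j)$. So its quadratic form is at most $E$, and its $(k+1)$-th eigenvalue is $1/2$. On the span of the indicators of disjoint slow sets, that form is at most $\frac25\|f\|^2$. The span therefore has dimension at most $k$.

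**$\Phi$ is submodular and dominates the $w$-boundary.** The maximum principle gives $0\le u_B\le W1_B\le1$, so $\Phi(B)\ge w(B,B^c)$. Also

$$\Phi(B)=\min\big\{E(v)+\|1_B-v\|^2:\ v=0\text{ outside }B\big\},\tag{5}$$

with minimizer $u_B$. For two sets $B,B'$, use $\max(u_B,u_{B'})$ and $\min(u_B,u_{B'})$ in (5). Their energies sum to at most $E(u_B)+E(u_{B'})$, and the sum of the remaining terms is unchanged. Hence $\Phi(B\cup B')+\Phi(B\cap B')\le\Phi(B)+\Phi(B')$.

The first lemma says that the walk soon reaches any set containing half of each seed.

**Lemma 2** *There is at least one seed, each seed has $r(C_i)\le10^{-3}$, and (1) holds with $\tau=c/\Lambda^2$.*

*Proof.* The first two claims follow from $r(V)=0$ and $1\le\ell\le k$ on slow sets.

Split a seed $C_i$ into nonempty sets $U,U'$. Each has $r\ge r(C_i)$, because it is either not slow or was a competitor in Step 1 with no larger value of $\ell$. Moreover, one of them has $r\ge r(C_i)+\beta$. This is clear if one is not slow. If both are slow, it follows from $\ell(U)+\ell(U')\le\ell(C_i)$. Hence

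$$2w(U,U')=m(U)\big(r(U)-r(C_i)\big)+m(U')\big(r(U')-r(C_i)\big)\ge\beta\min\{m(U),m(U')\}.$$

Now let $U\subseteq V$ be arbitrary, let $q$ be admissible, and put $Q=w(U,U^c)+\int_Uq$. If $U$ contains at most three quarters of the mass of $C_i$, then $w(U\cap C_i,C_i\setminus U)\ge\beta\,m(U\cap C_i)/6$. Otherwise $\int_{U\cap C_i}q\ge m(C_i)/4$. With $R$ the set left at the end of Step 1, summing over $i$ gives $m(U\setminus R)\le6Q/\beta$.

The stopping rule gives

$$\frac{m(U\cap R)}{2000}\le w\big(U\cap R,(U\cap R)^c\big)\le Q+m(U\setminus R).$$

So $m(U)\le C\Lambda Q$. Integrate this over the level sets of $f^2$ and apply Cauchy–Schwarz:

$$\|f\|^2\le C\Lambda\Big(\sqrt{2E(f)}\,\|f\|+\int qf^2\Big).$$

This implies (1). ∎

The next lemma says that trimming is cheap, whichever admissible $q$ is used.

**Lemma 3** *Let $0<\theta\le1/16$. For every admissible $q$ and every set $Z$,*

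$$\min_{B\subseteq Z}G_Z(B)\le(1+24\sqrt\theta)\,\Phi(Z).$$

*Proof.* Put $b=\sqrt\theta$, $u=u_Z$, and $B_s=\{u>s\}$ for $s\in[b,2b]$. Use $(u-s)_+/(1-s)$ in (5), and note that $1-u\ge1-s$ on $Z\setminus B_s$. This gives

$$\Phi(B_s)+m(Z\setminus B_s)\le(1-s)^{-2}\Phi(Z)\le(1+12b)\Phi(Z).$$

It remains to find $s$ with $\kappa(B_s,B_s^c)\le12\Phi(Z)/b$.

Let $\chi$ be $(u-b)/b$ clipped to $[0,1]$. Let $\varphi$ be the piecewise linear function of $u$ that is $0$ at $u=0$, is $1$ for $b\le u\le2b$, and is $0$ for $u\ge3b$. Both are $(1/b)$-Lipschitz functions of $\tilde u=\min(u,3b)$, and

$$E(\tilde u)\le\langle\Delta u,\tilde u\rangle=\int_Z(1-u)\tilde u\le3b\,\Phi(Z).$$

So $E(\chi)$ and $E(\varphi)$ are at most $3\Phi(Z)/b$. Also $\|\varphi\|^2\le\Phi(Z)/(1-3b)\le4\Phi(Z)$.

Since $\Delta\psi\ge-\psi$, (2) and (3) with $S=V$ give

$$N_V(\varphi)\le2\|\varphi\|^2+8E(\varphi)\le26\,\Phi(Z)/b.$$

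The average of $\kappa(B_s,B_s^c)$ over $s$ is $\sum_{\{x,y\}}\kappa_{xy}|\chi_x-\chi_y|$. An edge with neither end in $\{b\le u\le2b\}$ has $|\chi_x-\chi_y|\in\{0,1\}$, so these edges contribute at most $E(\chi)$. By Cauchy–Schwarz, the others contribute at most $(N_V(\varphi)E(\chi))^{1/2}$. The total is at most $(3+\sqrt{78})\Phi(Z)/b\le12\Phi(Z)/b$. ∎

Define the cost of splitting $B$ along a subset $U$ by

$$J_B(U)=\Phi(U)+\Phi(B\setminus U)-\Phi(B)\ge0.$$

We use $\Phi$ because this cost is controlled by the energy *inside* $B$.

**Lemma 4** *Let $0<\theta\le1$, $0<\beta\le1/10$ and $\gamma_0=(\beta/34)^2$. Let $B$ be a nonempty minimizer of $G_Z$ for an admissible $q$. Then $B$ is slow, and every $f$ satisfies*

$$T_B\le\frac{25}{\theta}\big(\|f\|_B^2+E_B(f)\big).\tag{6}$$

*If $\gamma(B)<\gamma_0$, then $B$ splits into two slow sets $U$ and $B\setminus U$, with $m(U)\le m(B)/2$ and $J_B(U)\le\beta\,m(U)$.*

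*Proof.* We first show that for all $f$ on $B$ and all $0<\epsilon\le1$,

$$\int_0^\infty J_B(U_t)\,dt\le3\epsilon\|f\|_B^2+\frac{12}{\epsilon}E_B(f).\tag{7}$$

Write $u=u_B$. For any $\chi$ on $B$, testing the equation for $u$ against $u\chi^2$ gives

$$E(u\chi)+\|u\chi\|^2=\int u\chi^2+\sum_{\{x,y\}\subseteq B}A_{xy}u_xu_y(\chi_x-\chi_y)^2\le\int u\chi^2+E_B(\chi).$$

If $\chi$ vanishes outside $U\subseteq B$, using $u\chi$ in (5) therefore gives

$$\Phi(U)\le\int_U(1-u)+\int_U(1-\chi)^2+E_B(\chi).$$

Let $\chi_t$ be $\epsilon^{-1}\ln(f^2/t)$ clipped to $[-1,1]$, with value $-1$ where $f=0$. Apply the last bound to $U_t$ with the positive part of $\chi_t$, and to $B\setminus U_t$ with the negative part. Adding the two,

$$J_B(U_t)\le m\{x\in B:|\chi_t(x)|<1\}+E_B(\chi_t).$$

For fixed $x$, the set of $t$ with $|\chi_t(x)|<1$ has length $2f_x^2\sinh\epsilon\le3\epsilon f_x^2$. Now regard $t\mapsto1+\chi_t(x)$ as an element of $L^2(dt)$ depending on $s=|f_x|$. It is continuous at $s=0$, and its derivative in $s$ has squared norm at most $(2/(\epsilon s))^2\cdot3\epsilon s^2=12/\epsilon$. Hence $\int_0^\infty E_B(\chi_t)\,dt\le12E_B(f)/\epsilon$, and (7) follows.

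Next we use minimality. For $U\subseteq B$, the inequality $G_Z(B)\le G_Z(B\setminus U)$ rearranges to

$$\Phi(U)+\theta\kappa(U,B^c)\le J_B(U)+\theta\kappa(U,B\setminus U)+\tfrac1{10}m(U).\tag{8}$$

Taking $U=B$ shows that $B$ is slow.

Put $H=\|f\|_B^2+E_B(f)$. Integrating (8) over the $U_t$, and using (7) with $\epsilon=1$, gives $T_B\le I_B+12H/\theta$. By (3) with $p=-1$, and then (2),

$$N_B\le4I_B+25H/\theta\le\tfrac12N_B+16E_B+25H/\theta.$$

So $N_B\le82H/\theta$, and therefore

$$I_B\le13\sqrt{E_BH/\theta}.\tag{9}$$

This proves (6).

Finally, suppose $\gamma(B)<\gamma_0$. Subtract a median from a function witnessing this, and keep its positive or negative part. We obtain $f\ne0$, supported on at most half the mass of $B$, with $E_B(f)\le\gamma_0\|f\|_B^2$. By (9) and by (7) with $\epsilon=\sqrt{\gamma_0}$,

$$\int_0^\infty\big[J_B(U_t)+\theta\kappa(U_t,B\setminus U_t)\big]dt\le(15+19)\sqrt{\gamma_0}\,\|f\|_B^2=\beta\int_0^\infty m(U_t)\,dt.$$

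So some nonempty $U=U_t$ has $J_B(U)+\theta\kappa(U,B\setminus U)\le\beta m(U)$. The left side is unchanged when $U$ is replaced by $B\setminus U$, which has at least as much mass. By (8), both sets are slow. ∎

We can now justify Step 3. Each territory descends from one seed. Let $\mathcal Z_i$ be the current territories descended from $C_i$, and measure the damage done so far by

$$P_i=\sum_{Z\in\mathcal Z_i}\Phi(Z)+\tfrac1{10}\,m\Big(C_i\setminus\bigcup_{Z\in\mathcal Z_i}Z\Big).$$

**Lemma 5** *Let $0<\theta\le1/16$. Suppose that the territories are disjoint and that $(1+24\sqrt\theta)P_i\le m(C_i)/40$ for all $i$. Then Step 3 has a solution. Replacing the territories by their cores multiplies each $P_i$ by at most $1+24\sqrt\theta$.*

*Proof.* By Lemma 3, the last claim holds for every admissible $q$ and every choice of minimizers. In particular, the union of the minimizers always contains three quarters of the mass of each seed.

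Let $K$ be the compact convex set of $y\in[0,1]^V$ with $\int_{C_i}y\ge\frac34m(C_i)$ for all $i$. For $y\in K$, the function $q=(2y-1)_+$ is admissible. Let $F(y)$ be the convex hull of the indicators of all sets obtained by choosing a minimizer in each territory, for this $q$, and taking the union. Then $F(y)$ is a nonempty convex subset of $K$. The graph of $F$ is closed, because there are finitely many candidate sets and their objective values are continuous in $y$.

Kakutani's theorem [5] states that such a map has a point with $y\in F(y)$. We claim that $Z\cap\{y>1/2\}$ minimizes $G_Z$ for each territory $Z$. Since $q$ vanishes outside $\{y>1/2\}$, this completes the proof.

The function $G_Z$ is submodular, so its minimizers are closed under union and intersection. Write $y|_Z=\sum_Bp_B1_B$ as a convex combination of indicators of minimizers, with $\sum_Bp_B|B|^2$ as large as possible. If two sets of positive weight were incomparable, moving some weight to their union and intersection would increase this sum. So the sets of positive weight form a chain, and $Z\cap\{y>1/2\}$ is one of its members. ∎

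**Theorem 6** *For all symmetric nonnegative affinities, all positive masses and all $1\le k<n$,*

$$\frac{c\,\mu_{k+1}}{k^3\log^4(2k)}\le\Gamma_k\le\mu_{k+1}.$$

*Proof.* Given a partition into at most $k$ sets, some nonzero $f$ in the span of the first $k+1$ eigenfunctions has mean zero on every part. Then

$$\min_i\gamma(S_i)\,\|f\|^2\le\sum_iE_{S_i}(f)\le\mu_{k+1}\|f\|^2,$$

which is the upper bound. For the lower bound we may assume $\mu_{k+1}=1$ and follow the construction.

*The initial territories.* Put $h=W1_{C_i}$. These functions sum to at most one, so the $Z_i$ are disjoint. From $(I+\Delta)h=1_{C_i}$ we get

$$E(h)+\|1_{C_i}-h\|^2=r(C_i)\,m(C_i).$$

We have $|1_{C_i}-h|\ge1/2$ on $Z_i\triangle C_i$, and $1-h\le|1_{C_i}-h|$ on $Z_i$. Using $(2h-1)_+$ in (5), we find

$$m(Z_i\triangle C_i)\le4r(C_i)m(C_i),\qquad\Phi(Z_i)\le4r(C_i)m(C_i),\qquad P_i\le5r(C_i)m(C_i).\tag{10}$$

In particular, each $Z_i$ is slow.

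*The number of rounds.* Keep a list of the current territories, together with any earlier territory whose chosen minimizer was empty. The sets in the list are disjoint, and by Lemma 4 they are slow. Trimming preserves the length of the list, and each split increases it by one. So there are at most $k-1$ splits, at most $k$ executions of Step 3, and at most $k$ cores.

*Step 3 can always be carried out.* A split adds at most $\beta$ times the mass of its lighter piece to $P_i$. At any stage, the splits descending from $Z_i$ form a binary tree with at most $k$ leaves. Charge each split to the points of a piece with no more leaves below it than the other piece has. A point is charged at most $\log_2k$ times. The splits therefore add at most $\beta\Lambda\,m(Z_i)\le10^{-3}m(C_i)$ in total.

Each trimming multiplies $P_i$ by at most $1+24\sqrt\theta=1+1/k$. So, by induction, before every execution of Step 3,

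$$(1+1/k)P_i\le(1+1/k)^k\cdot6\cdot10^{-3}\,m(C_i)<m(C_i)/40,$$

and Lemma 5 applies. The loop thus ends with at most $k$ cores, each of gap at least $\gamma_0$.

*The final partition.* Let $S$ be a part with core $B$. Let $f$ be a function on $S$, shifted to have mean zero on $B$. Then $\|f\|_B^2\le E_B(f)/\gamma_0$. Apply (4) with $p=\tau-q$, noting that $q$ vanishes on $S\setminus B$, and then apply (6):

$$\tau\|f\|_S^2\le\|f\|_B^2+2k^2E_S+2kT_B\le\Big(2k^2+\frac{101k}{\theta\gamma_0}\Big)E_S(f).\tag{11}$$

Both $\tau$ and $\gamma_0$ are of order $\Lambda^{-2}$, and $\theta$ is of order $k^{-2}$. Hence $\gamma(S)\ge c/(k^3\Lambda^4)$. ∎

### 3.3 Well-separated clusters

Later analyses [10, 14] replace A1 by the assumption that there are $k$ sets whose conductance is small compared with $\mu_{k+1}$. Such sets need not even be connected. Nevertheless, a small change to each restores A1, with a gap of the best possible order.

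**Theorem 7** *Let $\mu_{k+1}>0$ and $\epsilon\le10^{-3}$. Let $C_1,\dots,C_k$ be disjoint nonempty sets with $A(C_i,C_i^c)\le\epsilon\,\mu_{k+1}\,m(C_i)$. Then there are a partition $S_1,\dots,S_k$ of $V$ and subsets $B_i\subseteq S_i$ with*

$$m(B_i\triangle C_i)\le104\,\epsilon\,m(C_i),\qquad\gamma(B_i)\ge c\,\mu_{k+1},\qquad\gamma(S_i)\ge c\,\mu_{k+1}/k^2 .$$

*Proof.* Rescale so that $\mu_{k+1}=1$, and use the $C_i$ as seeds. They satisfy $r(C_i)\le\epsilon$.

We first check that (1) holds with a universal $\tau$. Let $\Pi$ be the projection onto the span of the $1_{C_i}$, and $\Pi_0$ the projection onto the first $k$ eigenfunctions. Any $g$ in the range of $\Pi$ satisfies $\|g-\Pi_0g\|^2\le E(g)\le2\epsilon\|g\|^2$. The projections have equal rank, so $\|(I-\Pi)\Pi_0\|\le\sqrt{2\epsilon}$ as well. Thus, for every $f$,

$$\|f-\Pi f\|\le\sqrt{E(f)}+\sqrt{2\epsilon}\,\|f\|.$$

For admissible $q$ we have $\|\Pi f\|\le\sqrt2\,\|\sqrt q\,\Pi f\|$, and so

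$$\|f\|\le\sqrt2\,\|\sqrt q\,f\|+(1+\sqrt2)\|f-\Pi f\|.$$

Together these inequalities give (1).

Now take $\theta=24^{-2}$, $\beta=1/10$ and $\gamma_0=(\beta/34)^2$. By (10) and Lemma 5, Step 3 gives cores $B_i$ with $m(C_i\setminus B_i)\le100\epsilon\,m(C_i)$ and $m(B_i\setminus C_i)\le4\epsilon\,m(C_i)$. All $k$ cores are nonempty. A split would produce $k+1$ disjoint slow sets, so Lemma 4 forces $\gamma(B_i)\ge\gamma_0$. Finally, (11) gives the bound on $\gamma(S_i)$. ∎

When $\mu_k$ is sufficiently far below $\mu_{k+1}$, the cohesive partition is also the one displayed by the algorithm of [12]. Let $m$ be the row sums of $A$, and let $X$ hold the top $k$ orthonormal eigenvectors of $L$. Let $y_x$ be row $x$ of $X$, normalized to unit length.

**Corollary 8** *Let $\mu_{k+1}>0$. Put $\delta=c\mu_{k+1}/(k^3\log^42k)$, as in Theorem 6, and suppose that $\mu_k<\delta$. Then there is a partition into exactly $k$ sets satisfying A1 with this $\delta$, and there are orthonormal vectors $e_1,\dots,e_k$, such that*

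$$\sum_{i=1}^k\frac1{m(S_i)}\sum_{x\in S_i}m_x\|y_x-e_i\|_2^2\le\frac{8k\mu_k}{\delta}.$$

*Proof.* Take the partition from Theorem 6. It has $k$ parts, since with fewer its smallest gap would be at most $\mu_k$.

Let $\hat X$ have entries $\hat X_{xi}=\sqrt{m_x/m(S_i)}$ for $x\in S_i$, and zero otherwise. Applying the gap inequalities to each eigenfunction gives $\|(I-\hat X\hat X^T)X\|_F^2\le k\mu_k/\delta$. By the singular value decomposition of $\hat X^TX$, some orthogonal matrix $O$ has $\|X-\hat XO\|_F^2\le2k\mu_k/\delta$. Let the $e_i$ be the rows of $O$. The claim follows by applying, row by row, the inequality $\big\|v/\|v\|_2-v'/\|v'\|_2\big\|_2\le2\|v-v'\|_2/\|v'\|_2$. ∎

## 4 Examples

Three small graphs show that some loss in $k$ is necessary, and that the two most familiar partitions would not have sufficed.

**A loss of order $k$.** Join a center of mass $1$ to $k$ leaves of mass $M\ge1$, each by an edge of weight $1/k$. The indicator of the center shows that $\mu_{k+1}\ge1$. In any partition into at most $k$ sets, some part contains a leaf and another point. The indicator of that leaf shows that this part has gap at most $2/k$. So $\Gamma_k\le2\mu_{k+1}/k$. For large $M$ the leaves satisfy the hypothesis of Theorem 7, so the dependence on $k$ cannot be removed from its last bound either.

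**The sparsest cut can lose a square.** Take two points $a,b$ of large mass $M$, and $N\ge2$ points $x_1,\dots,x_N$ of mass $1$. Join $a,x_1,\dots,x_N$ in a path with unit weights, and join each $x_j$ to $b$ with weight $1/(2N)$. Functions vanishing at $a$ and $b$ have $E(f)\ge\|f\|^2/(2N)$, so $\mu_3\ge1/(2N)$.

For large $M$ the sparsest cut isolates $b$. The other side has gap at most $12/(N^2-1)$, as a linear function along the path shows. Isolating $a$ cuts twice as much weight, but leaves a gap of at least $1/(2N)$.

**The sign of an eigenvector can lose arbitrarily much.** Take $a,b$ of mass $M$ and $x,y$ of mass $1$, with

$$A_{xy}=A_{ya}=1,\qquad A_{yb}=1+2\epsilon,\qquad A_{xa}=\epsilon.$$

Considering functions that vanish at $a$ and $b$ gives $\mu_3\ge2-\sqrt2$. As $M\to\infty$, the second eigenfunction, suitably normalized, tends to the harmonic function $h$ with $h_a=1$ and $h_b=-1$. Solving for it gives $-\epsilon<h_y<0<h_x$. The positive side is therefore $\{a,x\}$, whose gap is only $\epsilon(1+1/M)$.

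## 5 Discussion

Several ingredients come from elsewhere. Finding cores and then attaching the remaining points by cut minimization is the plan of [13]. Trimming is used for conductance by Saranurak and Wang [15], and charging splits to the smaller side appears in [6]. Passing to a multi-step walk to sharpen Cheeger-type bounds is studied in [7]. Inequality (3) is a discrete form of Barta's argument [2], and the minimization in Step 3 resembles the free boundary problem of Alt and Caffarelli [1]. What we add is the use of $\kappa$ as cut weights, the splitting inequality (7), and the fixed point that makes the cores and the weights compatible.

Theorem 6 can also be read as a statement about Markov chains. The number $\gamma(S)$ is the spectral gap of the walk that rejects every move out of $S$. Decomposition methods [4, 11] bound the gap of a reversible chain using such restricted chains, once suitable pieces have been found. Our result shows that pieces always exist. Every finite reversible chain with $\mu_{k+1}>0$ splits into at most $k$ restricted chains, each with relaxation time at most $\mathrm{poly}(k)/\mu_{k+1}$, whatever the size of the state space.

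Two questions remain open. The optimal exponent of $k$ in Theorem 6 lies between $1$ and $3$, and we have not determined it. Also, although the gaps of a proposed partition can be checked by $k$ eigenvalue computations, we do not know how to find the partition in polynomial time.
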